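\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\al}{{\bm\alpha}}
\newcommand{\pp}{{\bm p}}
\newcommand{\te}{{\bm\theta}}

\begin{document}

\title{\bf Convergence Rates of Bernstein Likelihood Estimators in a Two-sample Semiparametric Model:\\ Counterexamples and a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Guan (2021) asserts that maximum approximate Bernstein likelihood estimates the densities of a two-sample density ratio model at rate $\log n/n$ in $\chi^2$-divergence. The theorem is shown to be false, so it has no proof at full strength, simpler or otherwise. Under its assumptions no estimator attains this rate. A corrected theorem is proved by elementary arguments for Lipschitz regressors and comparable sample sizes. It gives a nonparametric rate for the densities, whose exponent is optimal for a suitable degree. For the regression coefficients the asserted rate is recovered and improved to $\log\log n/n$.
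\end{abstract}

\section{Introduction}\label{sec:intro}

A density is usually harder to estimate than a finite dimensional parameter. Both problems arise in the density ratio model for case-control data,
\begin{equation}\label{eq:model}
f_1(x)=f_0(x)\exp\{\al_0^\top\tilde r(x)\},\qquad x\in[0,1].
\end{equation}
Here $\tilde r=(1,r^\top)^\top$ is known, while the density $f_0$ and the vector $\al_0\in\A\subset\R^{d+1}$ are not. Logistic regression estimates $\al_0$ at the parametric rate \citep{PP79,QZ97}. To obtain smooth density estimates as well, \citet{Guan21} replaced $f_0$ by a Bernstein polynomial of degree $m$ and maximized the resulting likelihood. Theorem~1 of that paper gives the squared error rate $\log n/n$ for both the densities and the coefficients.

Earlier results on beta mixtures suggest a slower rate for the densities. \citet{Ghosal01} obtained a nearly parametric posterior rate when the true density is itself a Bernstein density. For smooth densities in general, the rates found there and by \citet{KV08} are nonparametric. The closest result to our density bound is Corollary~2.1 of \citet{Rousseau10}. Up to logarithms, it has the same two error terms, for a posterior distribution on a different family of beta mixtures.

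We cannot offer a simpler proof of Guan's theorem as stated, because the statement is false. We disprove it and then prove a corrected version. The proof needs neither chaining nor a stochastic expansion of the likelihood, and it uses no result of \citet{Guan21}.

The techniques have well known sources. The lower bound is a hypercube argument \citep{Assouad83}, arranged so that one density serves for all sample sizes, as in \citet{Birge86}. The density bound applies Markov's inequality to square roots of likelihood ratios, following \citet{WS95}. That analytic mixtures have small covering numbers was exploited by \citet{GV01}. We obtain this from Bernstein's classical estimate of Chebyshev coefficients, which \citet{Zhang26} also applies to mixtures. For the coefficients we use the likelihood equations to control linear functionals, an idea found in \citet{vdL95} and \citet{vdG97}, together with a monotonicity property familiar from total positivity \citep{Karlin68}.

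Section~\ref{sec:method} describes the estimator and its likelihood equations. Section~\ref{sec:large} states the original claims, the counterexamples and the corrected theorem. Section~\ref{sec:conclusion} locates the gap in the original argument. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Approximate Bernstein Polynomial Model}

For $i=0,1$, we observe the first $n_i$ terms of an i.i.d.\ sequence $x_{i1},x_{i2},\ldots$ with density $f_i$. The two sequences are independent, and we may assume that all observations lie in $(0,1)$. Put $n=n_0+n_1$ and $\lambda_i=n_i/n$. The sizes $n_i$ and the degree $m\ge1$ are nonrandom functions of $n$. Integrals are over $[0,1]$, and sample averages are written
\[
P_{in}\phi=\frac1{n_i}\sum_{j=1}^{n_i}\phi(x_{ij}),\qquad P_n=\lambda_0P_{0n}+\lambda_1P_{1n}.
\]
Let $\beta_{mj}(x)=(m+1)\binom mj x^j(1-x)^{m-j}$ for $0\le j\le m$. For $\te=(\al,\pp)$ with $\pp=(p_0,\ldots,p_m)\in[0,\infty)^{m+1}$, define
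\[
g_0(x;\te)=\sum_{j=0}^m p_j\beta_{mj}(x),\qquad g_1(x;\te)=g_0(x;\te)\exp\{\al^\top\tilde r(x)\}.
\]
Let $\Theta_m(\A)$ be the set of $\te$ with $\al\in\A$ and $\int g_0=\int g_1=1$, and write $\Theta_m=\Theta_m(\R^{d+1})$. On this set $\sum_jp_j=1$ and $g_0\le m+1$. A \emph{maximum approximate Bernstein likelihood estimate} (MABLE) is a maximizer $\hat\te=(\hat\al,\hat\pp)$ over $\Theta_m(\A)$ of
\[
\ell_m(\te)=\sum_{i=0}^1\sum_{j=1}^{n_i}\log g_i(x_{ij};\te).
\]
We write $\hat f_i=g_i(\cdot;\hat\te)$. Since $\sum_j\beta_{mj}=m+1$, the model contains the pair $g_0=g_1=1$ whenever $\bm0\in\A$. In that case $\ell_m(\hat\te)\ge0$.

\subsection{Likelihood Equations}

Put $v=\lambda_0+\lambda_1\exp(\hat\al^\top\tilde r)$. The following conditions also underlie the EM algorithm of \citet{Guan21}.

\begin{proposition}\label{prop:score}
If $r$ is bounded and $\hat\te$ maximizes $\ell_m$ over $\Theta_m$, then
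\begin{align}
P_{1n}\tilde r&=\int\tilde r\hat f_1,\label{eq:scorea}\\
P_n(\beta_{mj}/\hat f_0)&\le\int\beta_{mj}v\quad(0\le j\le m),\quad\text{with equality if }\hat p_j>0.\label{eq:scorep}
\end{align}
\end{proposition}

\section{Large Sample Properties}\label{sec:large}

We measure errors by the $\chi^2$-divergence and the squared Hellinger distance,
\[
D_i^2(\te)=\int\frac{(g_i-f_i)^2}{f_i},\qquad H_i^2(\te)=\int\big(\sqrt{g_i}-\sqrt{f_i}\big)^2.
\]
They satisfy $H_i^2\le\min(2,D_i^2)$ and $\int|g_i-f_i|\le2H_i$. The assumptions of \citet{Guan21} are the following.
\begin{itemize}
\item[(A1)] For some $k>0$ and all large $m$ there is a probability vector $\pp^*$ such that $\sum_jp_j^*\beta_{mj}(x)=f_0(x)\{1+\OO(m^{-k/2})\}$, uniformly in $x$.
\item[(A2)] $\bm0\in\A$, and $\tilde r$ has linearly independent components.
\end{itemize}
Under \eqref{eq:model}, (A1) and (A2), with $m=\OO(n^{1/k})$, Theorem~1 of that paper makes three claims.
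\begin{itemize}
\item[(C1)] Almost surely, for large $n$, the MABLE is interior to the set on which $D_i^2\le\log n/n$ for $i=0,1$.
\item[(C2)] $\E D_i^2(\hat\te)=\OO(\log n/n)$ for $i=0,1$.
\item[(C3)] $\|\hat\al-\al_0\|^2=\OO(\log n/n)$ almost surely.
\end{itemize}

We begin with two explicit examples. In both, $\al_0=\bm0$, (A2) holds, and (A1) holds for every $k$.

\begin{proposition}\label{prop:examples}
Let $r(x)=x$ and $f_1=f_0$.
\begin{itemize}
\item[(a)] If $f_0(x)=2x$ and $\A=[-1,1]^2$, then $\E D_0^2(\hat\te)=\infty$ for all $m,n_0,n_1\ge1$.
\item[(b)] If $f_0(x)=(1+27x^2)/10$, $\A=\R^2$ and $m=1$, then almost surely $\hat\al$ does not converge to $\al_0$.
\end{itemize}
\end{proposition}

Thus (C2) and (C3) fail as written. These examples could be excluded by requiring $\inf f_0>0$ and $m\asymp n^{1/k}$. The next theorem shows that this would not rescue (C1) or (C2), and neither would any other choice of degree, even one based on the data.

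\begin{theorem}\label{thm:lower}
Let $k>0$ and $2k/(2k+1)<\tau<1$. Let $\tilde f_n$ be any sequence of density estimators based on the two samples. There is a density $f_0$ satisfying {\rm(A1)} with this $k$, and with $1/2\le f_0\le3/2$, such that for $f_1=f_0$,
\[
n^\tau\int\Big(\sqrt{\tilde f_n}-\sqrt{f_0}\Big)^2\longrightarrow\infty\quad\text{almost surely}.
\]
\end{theorem}

Take $r(x)=x$, $\A=[-1,1]^2$, $n_0=\lfloor n/2\rfloor$ and $\tilde f_n=\hat f_0$. Then $n^\tau D_0^2(\hat\te)\to\infty$ almost surely, so the event in (C1) has probability zero. By Fatou's lemma, (C2) fails as well.

For the corrected theorem we add a regularity assumption which is not stated in \citet{Guan21}. The regressors in all the examples and simulations of that paper are Lipschitz.
\begin{itemize}
\item[(A3)] The function $r$ is Lipschitz on $[0,1]$, $\al_0$ is interior to $\A$, and $\lambda_0,\lambda_1$ are bounded away from zero.
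\end{itemize}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:model} and {\rm(A1)--(A3)}. Suppose that $n^a\le m\le n^b$ for large $n$, where $b\ge a>1/(k+1)$, and put
\[
\varepsilon_n^2=m^{-k}+\frac{\sqrt m\,(\log n)^{3/2}}{n}.
\]
There is a constant $C$ such that almost surely, for all large $n$, a MABLE exists and every MABLE satisfies, for $i=0,1$,
\begin{itemize}
\item[(i)] $H_i^2(\hat\te)\le C\varepsilon_n^2$;
\item[(ii)] $D_i^2(\hat\te)\le C\varepsilon_n^2(1+m\varepsilon_n^2)$, provided that $\inf f_0>0$;
\item[(iii)] $\|\hat\al-\al_0\|^2\le C\log\log n/n$.
\end{itemize}
Bound {\rm(i)} also holds in expectation, and so does {\rm(ii)} if $\A$ is bounded.
\end{theorem}

In the statements about expectations, $\hat\te$ is any statistic with values in $\Theta_m(\A)$ which maximizes $\ell_m$ whenever a maximizer exists.

\begin{rem}
The original argument takes $m\asymp n^{1/k}$. For this degree, {\rm(iii)} gives {\rm(C3)} with a better rate for every $k>0$. The bound in {\rm(i)} is of order $n^{-1+1/(2k)}(\log n)^{3/2}$, and so is the bound in {\rm(ii)} when $k>3/2$.
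\end{rem}

\begin{rem}
For the smaller degree $m\asymp n^{2/(2k+1)}$, the bound in {\rm(i)} is of order $n^{-2k/(2k+1)}(\log n)^{3/2}$, and so is the bound in {\rm(ii)} when $k>1$. By Theorem~\ref{thm:lower}, no estimator improves this power of $n$. Part {\rm(iii)} applies to this degree too.
\end{rem}

\section{Concluding Remark}\label{sec:conclusion}

The argument of \citet{Guan21} applies the strong law and the law of the iterated logarithm at one parameter value. It then uses the result simultaneously on the whole boundary of a neighborhood whose dimension grows with $n$. These laws do not supply that uniformity. In Theorem~\ref{thm:upper} it costs the term $\sqrt m(\log n)^{3/2}/n$. The coefficients escape this cost because, in their estimating equation, the density error is multiplied by the width of a beta component, which is about $m^{-1/2}$. We have not determined whether (C3) holds for $m\asymp n^{1/k}$ without (A3), or whether the factor $1+m\varepsilon_n^2$ in (ii) can be removed.

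\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

The letters $c$ and $C$ denote positive constants which may change from line to line. They do not depend on $n$, $m$, $\te$ or the data. We use four classical results.
\begin{itemize}
\item[(F1)] If $Y_j$ are independent and take values in intervals of lengths $l_j$, then for $t>0$, $\PP\{\sum_j(Y_j-\E Y_j)\ge t\}\le\exp(-2t^2/\sum_jl_j^2)$ \citep{Hoeffding63}.
\item[(F2)] The empirical distribution function $F_N$ of $N$ i.i.d.\ observations from $F$ satisfies $\PP(\|F_N-F\|_\infty>t)\le2e^{-2Nt^2}$ \citep{Massart90}.
\item[(F3)] For continuous $F$, $\limsup_N(2N/\log\log N)^{1/2}\|F_N-F\|_\infty=1$ almost surely \citep{Chung49}.
\item[(F4)] Let $s>0$ be a noninteger. Suppose that $f>0$ on $[0,1]$ and that $f^{(\lfloor s\rfloor)}$ is H\"older continuous with exponent $s-\lfloor s\rfloor$. Then $f$ is within $\OO(m^{-s/2})$, uniformly, of a nonnegative combination of $\beta_{m0},\ldots,\beta_{mm}$ (\citealp[Theorem~1]{Lorentz63}; see also \citealp[Result~7]{HNP11}).
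\end{itemize}
The last result serves only to check (A1) in Theorem~\ref{thm:lower}.

\subsection{Proof of Proposition \ref{prop:score}}
\begin{proof}
Consider $\Lambda=\ell_m-n_0\int g_0-n_1\int g_1$ for $\al\in\R^{d+1}$ and nonzero $\pp\ge\bm0$. By rescaling $\pp$ and shifting the intercept, each such pair of functions can be written as $(s_0g_0(\cdot;\te),s_1g_1(\cdot;\te))$ with $\te\in\Theta_m$ and $s_0,s_1>0$. The value of $\Lambda$ there is
\[
\ell_m(\te)+\sum_in_i(\log s_i-s_i)\le\ell_m(\hat\te)-n=\Lambda(\hat\te).
\]
So $\hat\te$ maximizes $\Lambda$ without the integral constraints. The derivative in $\al$ gives \eqref{eq:scorea}. The derivative in $p_j$, one-sided if $\hat p_j=0$, gives \eqref{eq:scorep}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:examples}}
\begin{proof}
Expanding $x^l\{x+(1-x)\}^{m-l}$ shows that both densities satisfy (A1) with zero error for $m\ge2$.

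(a) On $\Theta_m(\A)$ we have $g_i\le e^2(m+1)$. For $j\ge1$ we have $\beta_{mj}(x)\le m(m+1)x$, since a binomial variable is nonzero with probability at most its mean. Hence $p_0=0$ implies
\[
e^{\ell_m(\te)}\le m(m+1)x_{01}\{e^2(m+1)\}^{n-1}.
\]
With positive probability the right side is less than one. Since $\ell_m(\hat\te)\ge0$, on that event $\hat p_0>0$. Then $\hat f_0(0)>0$, and $\int\{\hat f_0(x)-2x\}^2/(2x)\,dx=\infty$.

(b) For $m=1$ we have $\int x\hat f_0(x)\,dx\le2/3$. If $\hat\al\to\bm0$, then $\hat f_1/\hat f_0\to1$ uniformly, so $\limsup\int x\hat f_1(x)\,dx\le2/3$. But by \eqref{eq:scorea} this integral is the mean of the second sample, which tends almost surely to $29/40>2/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Choose a noninteger $s>k$ and a number $\gamma>1$ so that $\kappa=\gamma(2s+1)$ satisfies $1-1/\kappa<\tau$. Then choose $\nu>1/\kappa$ with $\nu(\kappa-1)<\tau$.

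Divide $[0,1)$ into consecutive intervals $[t_j,t_j+h_j)$, $j\ge1$, with $h_j$ proportional to $j^{-\gamma}$. Fix a nonzero $C^\infty$ function $\psi$ with compact support in $(0,1)$, $\int\psi=0$ and $|\psi|\le1/2$. For a sequence of signs $\sigma_j=\pm1$, put
\[
\psi_j(x)=h_j^s\,\psi\Big(\frac{x-t_j}{h_j}\Big),\qquad f_\sigma=1+\sum_{j\ge1}\sigma_j\psi_j.
\]
The $\psi_j$ have disjoint supports, so $f_\sigma$ is a density with values in $[1/2,3/2]$. Since $\|\psi_j^{(l)}\|_\infty\le Ch_j^{s-l}\to0$ for $l\le\lfloor s\rfloor$, the series and its first $\lfloor s\rfloor$ derivatives converge uniformly. The functions $\psi_j^{(\lfloor s\rfloor)}$ have a common H\"older constant for the exponent $s-\lfloor s\rfloor$, and at most two of them contribute to any increment of the sum. Thus (F4) applies. Dividing the approximating polynomial by its integral shows that every $f_\sigma$ satisfies (A1).

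Let $\PP$ be the law under which the signs are independent and fair and, given the signs, all observations are i.i.d.\ from $f_\sigma$. For each $n$, set
\[
J=\lceil n^\nu\rceil,\qquad \varphi=\sum_{J<j\le2J}\sigma_j\psi_j,\qquad \rho=\|\varphi\|_2^2\asymp J^{1-\kappa}.
\]
The number $\rho$ is nonrandom. By the choice of $\nu$, $n\rho=o(J)$ and $n^\tau\rho\to\infty$. Let $\mathrm Q$ be the law of the signs and the $n$ observations when the latter are drawn from $f_\sigma-\varphi$ instead. This density equals one wherever $\varphi\ne0$. Hence, for these $n$ observations,
\begin{equation}\label{eq:second}
\E_{\mathrm Q}(d\PP/d\mathrm Q)^2=(1+\rho)^n\le e^{n\rho}.
\end{equation}

Put $u=\min(\tilde f_n,2)-(f_\sigma-\varphi)$ and $u_j=\int u\psi_j$. Consider the event $E_n=\{\|u-\varphi\|_2^2\le\rho/4\}$. On $E_n$ we have $\|u\|_2^2\le9\rho/4$, and the Cauchy--Schwarz and Bessel inequalities give
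\[
\sum_{J<j\le2J}\sigma_ju_j=\int u\varphi\ge\frac\rho2,\qquad
\sum_{J<j\le2J}u_j^2\le\|u\|_2^2\max_{J<j\le2J}\|\psi_j\|_2^2\le\frac{C\rho^2}J.
\]
Under $\mathrm Q$, the signs in these sums are independent of $u$. Applying (F1) conditionally on $u$ gives $\mathrm Q(E_n)\le e^{-cJ}$. By \eqref{eq:second} and the Cauchy--Schwarz inequality, $\PP(E_n)\le e^{(n\rho-cJ)/2}$, which is summable in $n$.

By the Borel--Cantelli lemma and Fubini's theorem, there is a fixed $\sigma$ for which almost surely only finitely many $E_n$ occur. Take $f_0=f_\sigma$. Outside $E_n$,
\[
\frac\rho4<\|\min(\tilde f_n,2)-f_0\|_2^2\le8\int\Big(\sqrt{\tilde f_n}-\sqrt{f_0}\Big)^2.
\]
Since $n^\tau\rho\to\infty$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

The assumptions of the theorem are in force, and $n$ is large. Applying (A1) at one large degree shows that $f_0$, and hence $f_1$, is bounded and is positive on $(0,1)$. We first prove two deterministic lemmas.

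\begin{lemma}\label{lem:sup}
For $\te\in\Theta_m$ and $i=0,1$, $\|g_i\|_\infty\le C\{1+(m+\|\al\|)H_i^2(\te)\}$.
\end{lemma}
\begin{proof}
Fix $x\in[0,1]$. Let $h=1/(m+1+\|\al\|)$ and $I=(1-h)x+[0,h]\subset[0,1]$. For $y\in I$ we have $y\ge(1-h)x$, $1-y\ge(1-h)(1-x)$ and $|y-x|\le h$. Therefore
\[
g_i(y)\ge(1-h)^me^{-Ch\|\al\|}g_i(x)\ge c\,g_i(x).
\]
Integrating $g_i\le2f_i+2(\sqrt{g_i}-\sqrt{f_i})^2$ over $I$ gives $c\,h\,g_i(x)\le2h\|f_i\|_\infty+2H_i^2$.
\end{proof}

\begin{lemma}\label{lem:cells}
For fixed $C_0$, the set $\{\te\in\Theta_m:\|\al\|\le C_0\log n\}$ can be divided into $N\le\exp\{C\sqrt m(\log n)^{3/2}\}$ cells so that $\|g_i(\cdot;\te)-g_i(\cdot;\te')\|_\infty\le n^{-2}$, $i=0,1$, whenever $\te$ and $\te'$ lie in the same cell.
\end{lemma}
\begin{proof}
Write $G(z)=g_0(\sin^2(z/2))=\sum_{|l|\le m}c_le^{\mathrm ilz}$, where $c_l=c_{-l}$ is real. If $z$ has imaginary part $y$, then $|\sin(z/2)|^2+|\cos(z/2)|^2=\cosh y$. The binomial theorem gives
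\[
|G(z)|\le(m+1)\cosh^my\le(m+1)e^{my^2/2}.
\]
The $l$th Fourier coefficient of $t\mapsto G(t+\mathrm iy)$ is $c_le^{-ly}$. Taking $y=-l/m$, we obtain
\[
|c_l|\le(m+1)e^{-l^2/(2m)}.
\]
For a constant $B$, let $L=\lceil\sqrt{2Bm\log n}\,\rceil$. Form cells by rounding $c_0,\ldots,c_L$ and the coordinates of $\al$ down to multiples of $n^{-B}$. Since $m\le n^b$, we have $\log N\le CL\log n$. For $|l|>L$ we have $|c_l|\le(m+1)n^{-B}$. So within a cell $g_0$ varies by at most $2(m+1)(2m+1)n^{-B}$. The functions $g_0$, $\exp(\al^\top\tilde r)$ and the gradient of the latter in $\al$ are bounded by a power of $n$ which does not depend on $B$. A sufficiently large $B$ thus gives the required accuracy for both $g_0$ and $g_1$.
\end{proof}

\begin{proof}[Proof of the theorem]
In Steps 1--4 we maximize over $\Theta_m$, that is, with $\A=\R^{d+1}$. Call an event \emph{negligible} if its probability is $\OO(n^{-b-2})$.

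Let $\Delta_n$ be the larger of the two uniform distances between the empirical and true distribution functions. By (F2), after discarding a negligible event we have $\Delta_n\le C\sqrt{\log n/n}$. For every continuous $\phi$ on $(0,1)$ with finite total variation $V(\phi)$, integration by parts gives
\begin{equation}\label{eq:parts}
\Big|P_{in}\phi-\int\phi f_i\Big|\le V(\phi)\Delta_n.
\end{equation}
This inequality is deterministic, so $\phi$ may depend on the data.

\medskip\noindent\emph{Step 1: existence.}
Let $\eta=\al^\top\tilde r$, with positive and negative parts $\eta_+$ and $\eta_-$. By Lemma~\ref{lem:sup}, both $g_i$ are at most $M=C(m+\|\al\|)$. Since $g_1=g_0e^\eta$, it follows that $g_0\le Me^{-\eta_+}$ and $g_1\le Me^{-\eta_-}$. Hence, by \eqref{eq:parts},
\begin{align*}
\ell_m(\te)/n&\le\log M-\lambda_0P_{0n}\eta_+-\lambda_1P_{1n}\eta_-\\
&\le\log M-c\int|\eta|\min(f_0,f_1)+C\|\al\|\Delta_n\ \le\ \log M-c\|\al\|.
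\end{align*}
The last step holds because $\Delta_n\to0$ and, by (A2), the integral is a norm of $\al$. Thus $\ell_m(\te)\ge0$ implies $\|\al\|\le C_0\log n$ for a constant $C_0$. Since $e^{\ell_m}$ is continuous, the nonempty set $\{\te\in\Theta_m:\ell_m\ge0\}$ is compact. So maximizers exist, and all of them satisfy $\|\hat\al\|\le C_0\log n$.

\medskip\noindent\emph{Step 2: the densities.}
Let $\ell=\sum_{i,j}\log f_i(x_{ij})$ and $T=C_1n\varepsilon_n^2$, where $C_1$ is a large constant. Define $\te^*\in\Theta_m$ by taking $\pp^*$ from (A1) and shifting the intercept of $\al_0$ so that $g_1$ integrates to one. The shift is $\OO(m^{-k/2})$, so $g_i^*=g_i(\cdot;\te^*)=f_i\{1+\OO(m^{-k/2})\}$ for both $i$. Hence
\[
\int f_i^2/g_i^*=1+\int(f_i-g_i^*)^2/g_i^*\le1+Cm^{-k}.
\]
Markov's inequality for $e^{\ell-\ell_m(\te^*)}$ now gives
\begin{equation}\label{eq:good}
\PP\{\ell_m(\te^*)\le\ell-T/2\}\le\exp(Cnm^{-k}-T/2).
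\end{equation}

Let $\mathcal B$ be the set of $\te\in\Theta_m$ with $\|\al\|\le C_0\log n$ and $\sum_in_iH_i^2(\te)>T$. In each cell of Lemma~\ref{lem:cells} that meets $\mathcal B$, choose a point $\te'\in\mathcal B$ and put
\[
U=\prod_{i,j}\bigg\{\frac{g_i(x_{ij};\te')+n^{-2}}{f_i(x_{ij})}\bigg\}^{1/2}.
\]
Then $\ell_m\le\ell+2\log U$ throughout the cell. A factor from sample $i$ has expectation at most $1-H_i^2(\te')/2+1/n$, so $\E U\le e^{1-T/2}$. Therefore
\begin{equation}\label{eq:bad}
\PP\{U\ge e^{-T/4}\text{ for some such cell}\}\le Ne^{1-T/4}.
\end{equation}
For large $C_1$, the events in \eqref{eq:good} and \eqref{eq:bad} are negligible, and we discard them. Then $\ell_m<\ell-T/2<\ell_m(\te^*)$ on $\mathcal B$, so no maximizer lies in $\mathcal B$. This gives (i). If $\inf f_0>0$, then $D_i^2\le C(1+\|g_i\|_\infty)H_i^2$. Lemma~\ref{lem:sup} and $\|\hat\al\|\le C_0\log n\le m$ then give (ii).

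\medskip\noindent\emph{Step 3: Lipschitz functionals.}
Consider the pooled densities $q=\lambda_0f_0+\lambda_1f_1$ and $\hat q=\lambda_0\hat f_0+\lambda_1\hat f_1=v\hat f_0$, and let $\zeta_n=\Delta_n+n^{-1/2}$. We show that, simultaneously for all $1$-Lipschitz functions $\phi$,
\begin{equation}\label{eq:plug}
\Big|\int\phi\,(\hat q-q)\Big|\le C\zeta_n.
\end{equation}
On $(0,1)$ define the weights $\omega_j=\hat p_j\beta_{mj}/\hat f_0$, which sum to one, and put $\bar\phi=\sum_j\phi(j/m)\omega_j$. Multiplying \eqref{eq:scorep} by $\hat p_j$ gives $P_n\omega_j=\int\omega_j\hat q$. Hence $P_n\bar\phi=\int\bar\phi\hat q$.

Each tail sum $W_l=\sum_{j\ge l}\omega_j$ is nondecreasing in $x$. Indeed, let $y=x/(1-x)$ and $a_j=\hat p_j\binom mj$. Then $W_l=R/(R+S)$, where $R=\sum_{j\ge l}a_jy^{j-l}$ is nondecreasing and $S=\sum_{j<l}a_jy^{j-l}$ is nonincreasing. Since
\[
\bar\phi=\phi(0)+\sum_{l=1}^m\Big\{\phi\Big(\frac lm\Big)-\phi\Big(\frac{l-1}m\Big)\Big\}W_l,
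\]
we get $V(\bar\phi)\le1$. By \eqref{eq:parts},
\begin{equation}\label{eq:main}
\Big|\int\bar\phi\,(\hat q-q)\Big|=\Big|P_n\bar\phi-\int\bar\phi q\Big|\le\Delta_n.
\end{equation}

It remains to replace $\bar\phi$ by $\phi$. Let $\delta=C_2\sqrt{\log n/m}$ and $\xi=(|\phi-\bar\phi|-\delta)_+$, so that $V(\xi)\le2$. We have $|\phi(x)-\bar\phi(x)|\le\sum_j|x-j/m|\,\omega_j(x)$. Also $\beta_{mj}(x)\le(m+1)e^{-2m(x-j/m)^2}$, by (F1) for a binomial variable. Therefore
\[
\xi(x)\le\sum_{j:\,|x-j/m|>\delta}\omega_j(x)\le\frac{(m+1)e^{-2m\delta^2}}{\hat f_0(x)}.
\]
Summing \eqref{eq:scorep} over $j$ gives $P_n(1/\hat f_0)\le\int v=\int\hat q/\hat f_0$, and $\int v\le n^C$ by Step~1. So, for large $C_2$, both $P_n\xi$ and $\int\xi\hat q$ are at most $1/n$. By \eqref{eq:parts}, $\int\xi q\le1/n+2\Delta_n$. Together with (i), this yields
\begin{equation}\label{eq:rest}
\Big|\int(\phi-\bar\phi)(\hat q-q)\Big|\le\delta\int|\hat q-q|+\int\xi(\hat q+q)\le C\delta\varepsilon_n+\frac2n+2\Delta_n.
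\end{equation}
Finally, since $m\ge n^a$ with $a>1/(k+1)$,
\[
\delta^2\varepsilon_n^2=C_2^2\bigg\{\frac{\log n}{m^{k+1}}+\frac{(\log n)^{5/2}}{n\sqrt m}\bigg\}=o(1/n).
\]
Adding \eqref{eq:main} and \eqref{eq:rest} proves \eqref{eq:plug}.

\medskip\noindent\emph{Step 4: the coefficients.}
Let $\pi_\al=\lambda_1e^{\al^\top\tilde r}/(\lambda_0+\lambda_1e^{\al^\top\tilde r})$. Then $\pi_{\al_0}q=\lambda_1f_1$ and $\pi_{\hat\al}\hat q=\lambda_1\hat f_1$. By \eqref{eq:scorea},
\begin{equation}\label{eq:identity}
\int\tilde r\,(\pi_{\hat\al}-\pi_{\al_0})\,q=\int\tilde r\,\pi_{\hat\al}\,(q-\hat q)+\lambda_1\Big(P_{1n}\tilde r-\int\tilde rf_1\Big).
\end{equation}
Write $\hat\al=\al_0+t\bm u$ with $t\ge0$ and $\|\bm u\|=1$. The components of $\tilde r\pi_{\hat\al}$ have Lipschitz constants at most $C(1+t)$. By \eqref{eq:plug} and \eqref{eq:parts}, the right side of \eqref{eq:identity} has norm at most $C(1+t)\zeta_n$. The inner product of the left side with $\bm u$ is
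\[
\int_0^t\bigg\{\int(\bm u^\top\tilde r)^2\,\pi_{\al_0+s\bm u}(1-\pi_{\al_0+s\bm u})\,q\bigg\}ds.
\]
The expression in braces is nonnegative. By (A2) and (A3) it is at least $c$ for $s\le1$, uniformly in $\bm u$. Hence $c\min(t,1)\le C(1+t)\zeta_n$. The right side tends to zero because $t\le C\log n$. So $t<1$ for large $n$, and
\begin{equation}\label{eq:alpha}
\|\hat\al-\al_0\|\le C(\Delta_n+n^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Outside the discarded events, \eqref{eq:alpha} places every maximizer over $\Theta_m$ in $\Theta_m(\A)$ for large $n$, because $\al_0$ is interior to $\A$. The maximizers over the two sets are then the same, so the bounds hold for the given $\A$. By the Borel--Cantelli lemma, almost surely only finitely many discarded events occur. This proves existence, (i) and (ii), while (iii) follows from \eqref{eq:alpha} and (F3).

For the expectations, $H_i^2\le2$ always, and $D_i^2\le Cm\le Cn^b$ if $\A$ is bounded and $\inf f_0>0$. The discarded events therefore contribute $\OO(n^{-2})=\OO(\varepsilon_n^2)$.
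\end{proof}

\end{document}
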